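\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\title{Asymptotically maximum VC classes on grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\maketitle

\begin{abstract}
A Dudley class consists of the sets of positivity of an affine space of functions. When the functions are real analytic, Johnson showed that the class attains the bound in Sauer's lemma on almost every finite sample. This says nothing about digitized data. Indeed, half-planes are known to cut out only a fraction $6/\pi^2$ of Sauer's number of subsets of a large square grid.

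We show that this loss is peculiar to half-spaces. Consider an analytic Dudley class on $[0,1]^k$, with $k\geq 2$, whose functions span a space that contains the constants and separates points. Unless it is a class of half-spaces, it cuts out $1-O(L^{-\delta})$ times Sauer's number of subsets of the grid of mesh $1/L$, for some $\delta>0$. Under a weaker rank condition, the only other possible obstruction is a rational affine symmetry. The theorem covers transcendental classes, and it gives the asymptotic number of polynomial threshold functions of each fixed degree at least two on grids of each fixed dimension at least two.
\end{abstract}

\section{Introduction}

Sauer's lemma bounds the number of subsets that a class of VC dimension $n$ can cut out of $N$ points, and the classes that attain the bound are called maximum. Floyd \cite{Fl} gave conditions under which a linearly parameterized class, or Dudley class, is maximum. Johnson \cite{Jo} observed that for real analytic functions these conditions fail only on a null set of configurations. Every analytic Dudley class is therefore almost surely maximum on a sample drawn from a density. Such classes have since been used to prove lower bounds in property testing \cite{BFH}.

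Data recorded to a fixed precision lie on a grid, where a statement about null sets is of no help. Whether Floyd's conditions hold becomes a Diophantine question, and the answer can change the leading term of the count. Koplowitz, Lindenbaum and Bruckstein \cite{KLB} found that an $L\times L$ grid has about $3L^4/\pi^2$ linear dichotomies, whereas Sauer's number is about $L^4/2$. The published counts that we know of each concern one special family. Intersections of two half-planes are treated in \cite{ZZ}, and the case of disks can be read off from counts of concyclic lattice points \cite{GGK}. The opposite regime, in which the grid is a Boolean cube and its dimension grows, is studied in \cite{BV,An}.

We answer the question for analytic Dudley classes on $[0,1]^k$, $k\geq2$, that have \emph{full rank}. This condition says that the class does not factor locally through fewer than $k$ variables. Such a class attains Sauer's number on fine grids, up to a relative error that is a negative power of the side length, unless one of two things happens. Either its functions are a common multiple of the affine functions, or they are invariant, up to a common factor, under a rational affine map of part of the cube. Both exceptions are genuine when the functions span a space containing a positive function. For $k=1$ we obtain a criterion of the same kind, but there are further exceptions.

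The next section fixes the definitions. The proofs follow in Section 3, which ends with the main result (Theorem \ref{T:main}) and some examples.

\section{Basic definitions}

For a family $\cC$ of subsets of a set $X$, and $X_0\subseteq X$, put $\cC\vert_{X_0}=\{C\cap X_0:C\in\cC\}$. The \emph{VC dimension} of $\cC$ is the largest size of a set $X_0$ for which $\cC\vert_{X_0}$ is the full power set. If this dimension is $n$ and $|X_0|=N$, then Sauer's lemma \cite{Sa} gives
\[
|\cC\vert_{X_0}|\leq \binom{N}{\leq n}:=\sum_{i=0}^n\binom Ni .
\]
We call $\cC$ \emph{maximum on $X_0$} when equality holds.

Throughout, $R=[0,1]^k$, and $f_0,\ldots,f_n$ are linearly independent real analytic functions on an open box $U\supset R$. Put
\[
\cF=span\langle f_1,\ldots,f_n\rangle,\qquad \cV=span\langle f_0,\ldots,f_n\rangle .
\]
The associated \emph{Dudley class} $\cC$ consists of the sets $\{x\in R:f_0(x)-f(x)>0\}$ with $f\in\cF$. It has VC dimension $n$ \cite{WD}. By \cite{Jo}, it is maximum on $X_0$ for almost every choice of $N$ points $X_0\subset R$. We study it instead on the grid
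\[
X_L=R\cap L^{-1}\ZZ^k,\qquad N=|X_L|=(L+1)^k .
\]
We say that $\cC$ is \emph{asymptotically maximum} if $|\cC\vert_{X_L}|\big/\binom N{\leq n}\to1$ as $L\to\infty$.

Let $v=(f_0,\ldots,f_n):U\to\RR^{n+1}$, so that the members of $\cV$ are the linear functionals of $v$. Let $T(x)$ be the span of $v(x),\partial_1v(x),\ldots,\partial_kv(x)$. We say that $\cV$ has \emph{full rank} if $\dim T(x)=k+1$ at some point, and hence on a dense open set.

Let $1\leq s\leq n$. A tuple $(x_0,\ldots,x_s)$ of distinct points of $R$ is a \emph{circuit} if the vectors $v(x_i)$ are linearly dependent while any $s$ of them are independent. Write $\Sigma_s\subseteq R^{s+1}$ for the set of circuits. A \emph{relation of length $s$} consists of a vector $b\in\QQ^k$, matrices $M_1,\ldots,M_s\in GL_k(\QQ)$ and a nonempty open set $O\subseteq R^s$ such that
\[
(b+M_1x_1+\cdots+M_sx_s,\;x_1,\ldots,x_s)\in\Sigma_s\qquad\text{for all }(x_1,\ldots,x_s)\in O.
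\]
We call $\cV$ \emph{symmetric} if it has a relation of length one. This means that some invertible rational affine map $\phi\neq id$ sends a nonempty open part of $R$ into $R$, with $v(\phi(x))$ proportional to $v(x)$ there. We call $\cV$ \emph{affine} if it consists of the products $h\ell$, where $h$ is a fixed function and $\ell$ ranges over all polynomials of degree at most one.

\medskip
{\bf Example:} If $\cV$ is affine and $k\geq2$, then $x_0=2x_1-x_2$ is a relation of length two. A line through two grid points has a positive chance of meeting a third, which explains the loss found in \cite{KLB}. For $k=1$ and $n\geq2$, put $u=2x-1$ and let $\cV$ be spanned by $1,u,\ldots,u^{n-1},u^{n+1}$. The determinant of $v(x_0),\ldots,v(x_n)$ is a Vandermonde determinant times $u_0+\cdots+u_n$. So $\cV$ has a relation of length $n$, although it is neither affine nor symmetric. \qed

\section{Results}

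We first show that a shortfall in Sauer's bound requires many circuits on the grid. We then show that, in the absence of a relation, circuits are scarce. A set of circuits of dimension at most $ks$ is handled by convexity (Lemma \ref{L:convex}). The difficulty is that $\Sigma_n$ can have dimension $kn+k-1$.

How we lower the dimension depends on the ratios $f_i/f_0$. If one of them is transcendental, we combine the Pila--Wilkie theorem with a functional transcendence statement, following the strategy of Pila and Zannier \cite{PZ}. If they are algebraic but not all rational, the same statement is combined with the sieve for thin sets. If they are rational, we show that the coefficients of a typical linear dependence take few values, by a divisibility argument related to the sieve of Ekedahl \cite{Ek} and Poonen \cite{Po}. Finally we classify the relations.

\subsection{}

We collect the tools. Implied constants never depend on $L$. \emph{Definable} means definable in the o-minimal structure $\RR_{an}$; in particular $\Sigma_s$ is definable. We use cell decomposition, uniform finiteness and the definable Sard theorem \cite{DM}. By uniform finiteness and induction on $d$, a definable subset of a fixed box in $\RR^d$ of dimension less than $d$ contains $O(L^{d-1})$ points of $L^{-1}\ZZ^d$, uniformly in definable families. \emph{Nash} means analytic and semialgebraic \cite{BCR}.

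We also use the following published results.

\begin{enumerate}
\item[(A)] (Jarn\'{\i}k \cite{Ja}.) A strictly convex plane arc of length $O(L)$ contains $O(L^{2/3})$ integer points.

\item[(B)] (Pila--Wilkie \cite{PW}, in the form of \cite[Theorem 3.6]{Pi}.) Let $Z$ be definable and $\epsilon>0$. There is a definable family of subsets of $Z$, called blocks, such that the rational points of $Z$ of height at most $L$ are covered by $O(L^\epsilon)$ blocks. Each block is a $C^1$ submanifold that is open in some semialgebraic $C^1$ submanifold.

\item[(C)] (\cite[Chapters 12 and 13]{Se}.) Let $G\in\ZZ[z_1,\ldots,z_d,Y]$ be absolutely irreducible and monic of degree at least two in $Y$. There are $\theta<1$ and a set of primes $p$ of positive density for which $G(a,Y)$ has a root in $\mathbb F_p$ for at most $\theta p^d$ values $a\in\mathbb F_p^d$. Also, by the large sieve, a set of integer points in a $d$-dimensional cube of side $L$ that occupies at most $\theta p^d$ classes modulo each of $r$ primes $p\leq\sqrt L$ has $O(L^d/r)$ elements.
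\end{enumerate}

The first lemma is a form of Johnson's determinant lemma \cite[Lemma 3.1]{Jo}.

\begin{lemma}\label{L:generic}
Let $E\supseteq\RR$ be a field, $P$ a subspace of $E^{n+1}$, and $O_1,\ldots,O_r$ nonempty open subsets of $U$. There are $x_i\in O_i$ such that $P$ and the vectors $v(x_i)$ together span a space of dimension $\min(n+1,\dim P+r)$.
\end{lemma}
\begin{proof}
If $P$ is proper, so is the real subspace $P\cap\RR^{n+1}$. Then $v^{-1}(P)$ lies in the zero set of a nonzero member of $\cV$, and so has empty interior. Choose the points one at a time.
\end{proof}

\subsection{}

We now reduce the problem to counting circuits. Let $X_L^*=\{x\in X_L:v(x)\neq0\}$. Call $A\subseteq X_L^*$ \emph{free} if the vectors $v(x)$, $x\in A$, are independent and their span contains $v(y)$ for no other $y\in X_L^*$. Let $\nu_s$ be the number of $s$-element subsets of $X_L^*$ that are not free.

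\begin{lemma}\label{L:count}
We have $|\cC\vert_{X_L}|\geq\binom Nn-\nu_n-O(L^{kn-1})$. If $\cV$ contains a function that is positive on $R$, then also
\[
|\cC\vert_{X_L}|\leq\binom Nn-\frac{\nu_n}{n+1}+O(L^{kn-1}).
\]
\end{lemma}
\begin{proof}
For $x\in X_L^*$ let $H_x=\{f\in\cF:f(x)=f_0(x)\}$. This is an affine hyperplane of $\cF$, or is empty. Distinct regions of the resulting arrangement give distinct members of $\cC\vert_{X_L}$.

Call an $n$-set $A\subseteq X_L$ regular if the matrix $(f_i(x))_{1\leq i\leq n,\,x\in A}$ is invertible. Its determinant is a nonzero analytic function of the points, so all but $O(L^{kn-1})$ of the $n$-sets are regular. The hyperplanes of a regular $A$ meet in one vertex $p_A$, and $A$ is free exactly when no further $H_y$ passes through $p_A$. In that case, with respect to a fixed generic linear functional, $p_A$ is the unique lowest point of the closure of some region. This proves the lower bound.

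Suppose $g\in\cV$ is positive on $R$. Subtracting a small multiple of $g$ from $f_0-f$ and rescaling removes all zeros on the grid, without changing the set of grid points where the function is positive. So every member of $\cC\vert_{X_L}$ comes from a region. Order $X_L$ linearly. By Zaslavsky's theorem and the broken circuit theorem \cite{St}, the number of regions is the number of sets of hyperplanes that have nonempty intersection and contain no broken circuit. Only $O(N^{n-1})$ of these sets have fewer than $n$ elements. The others are regular $n$-sets $A$, and each contains the first point $y$ with $p_A\in H_y$. If $A$ is not free and the order is random, this happens with probability at most $n/(n+1)$. Averaging over orders gives the upper bound.
\end{proof}

Let $\pi_i:R^{s+1}\to R^s$ omit the point $x_i$. A set $Q\subseteq\Sigma_s\cap X_L^{s+1}$ is \emph{sparse} if each of $\pi_0,\ldots,\pi_s$ is injective on $Q$. Let $q_s$ be the largest size of a sparse set.

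\begin{lemma}\label{L:sparse}
We have $\nu_0=0$, and $\nu_s\leq N\nu_{s-1}+(s+1)^2q_s$ for $1\leq s\leq n$.
\end{lemma}
\begin{proof}
Call an $s$-set good if all its $(s-1)$-subsets are free. At most $N\nu_{s-1}$ of the $s$-sets are not good. A good set $A$ is independent, and it forms a circuit with each further point of $X_L^*$ in its span.

Consider an $s$-dimensional subspace that contains $v(y)$ for $t>s$ points $y\in X_L^*$ and is spanned by $g$ good sets. It contains at least $g(t-s)/(s+1)$ unordered circuits of size $s+1$. Each shares an $s$-subset with at most $(s+1)(t-s)$ of them, itself included. We can therefore choose $g/(s+1)^2$ or more of these circuits, no two sharing an $s$-subset. Circuits from different subspaces share no $s$-subset. Taking the union over all subspaces, and ordering each circuit arbitrarily, gives a sparse set.
\end{proof}

From here through Lemma \ref{L:rational} we assume that $\cV$ has full rank and has no relation. We fix $s$, put $d=ks$, and let $Q$ be a sparse set. All bounds are uniform in $Q$. Sparseness gives the following principle:
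\begin{equation}\label{E:thin}
\text{if $B$ is definable and $\dim\pi_i(B)<d$ for some $i$, then }|Q\cap B|=O(L^{d-1}).
\end{equation}
This holds uniformly in definable families. In particular we may discard all tuples with a point in the zero set of a fixed nonzero analytic function.

\begin{lemma}\label{L:convex}
If $B$ ranges over a definable family of subsets of $\Sigma_s$ of dimension at most $d$, then $|Q\cap B|=O(L^{d-1/3})$ uniformly.
\end{lemma}
\begin{proof}
Decompose $B$ into a bounded number of cells. By (\ref{E:thin}) it suffices to treat the graph $x_0=\phi(x_1,\ldots,x_s)$ of a $C^2$ map on an open cell of $\RR^d$. After a further decomposition, we may assume that each derivative $\partial_w^2\phi_l$ has constant sign (positive, negative or zero), where $w$ ranges over the vectors $e_i$ and $e_i+e_j$.

Suppose one of these derivatives is nonzero. The grid is covered by $O(L^{d-1})$ lines in direction $w$, each meeting the cell in a bounded number of intervals. On each interval $\phi_l$ is strictly convex or strictly concave. After scaling by $L$, (A) shows that it takes a value in $L^{-1}\ZZ$ at only $O(L^{2/3})$ grid points. This gives the bound.

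Otherwise $\phi=b+\sum M_ix_i$ is affine. If $\pi_0$ maps the points of $Q$ on the graph into a hyperplane, there are $O(L^{d-1})$ of them. If it does not, then $b$ and the $M_i$ are rational. As there is no relation, some $M_i$ is singular. Then $\pi_i$ maps the graph into a hyperplane, and (\ref{E:thin}) applies.
\end{proof}

When $k=1$ the fibers of $\pi_0$ on $\Sigma_s$ are finite, so Lemma \ref{L:convex} applies to $\Sigma_s$ itself.

\subsection{}

We turn to sets of circuits of larger dimension. Call $\cV$ \emph{algebraic} if all the ratios $f_i/f_0$ are algebraic over the field of real rational functions, and \emph{rational} if they all lie in that field. Call a connected Nash submanifold $B\subseteq\Sigma_s$ \emph{thick} if $\dim B>d$ and both $\pi_0$ and $\pi_1$ are submersions on $B$. The complex Zariski closure $W$ of such a $B$ is irreducible, and has the same dimension as $B$. Write $z=(x_0,x_2,\ldots,x_s)$ for the variables retained by $\pi_1$.

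\begin{lemma}\label{L:thick}
Suppose there is a thick manifold $B$, with Zariski closure $W$. Then $\cV$ is algebraic. If moreover $W$ is defined over $\QQ$ and $\QQ(z)$ is algebraically closed in $\QQ(W)$, then $\cV$ is rational.
\end{lemma}
\begin{proof}
The fibers of $\pi_0$ on $B$ have positive dimension. Solving the linear equations of the tangent space of $W$, we find a nonzero vector $\xi\in\RR(W)^k$ such that $(\xi,0,\ldots,0)$ is tangent to $B$ on a dense open set. If $W$ is defined over $\QQ$, we may take $\xi\in\QQ(W)^k$.

Along a fiber of $\pi_0$, the vector $v(x_0)$ stays in the fixed space spanned by $v(x_1),\ldots,v(x_s)$. By the definition of a circuit, this space is also spanned by $v(x_0),v(x_2),\ldots,v(x_s)$. Hence
\begin{equation}\label{E:wedge}
\partial_\xi v(x_0)\wedge v(x_0)\wedge v(x_2)\wedge\cdots\wedge v(x_s)=0 .
\end{equation}
The coefficients of this linear system for $\xi$ depend only on $z$. Composing $\xi$ with a local Nash section of $\pi_1$ gives a nonzero solution whose entries are Nash functions of $z$ on an open box.

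Under the additional hypothesis there is a solution whose entries are rational functions of $z$. To see this, take a small piece of $B$ on which $z$ and some of the coordinates of $x_1$ form a coordinate system. Let $\mathcal M$ be the field of meromorphic functions of $z$ on this piece. The chosen coordinates of $x_1$ are a transcendence basis of $\QQ(W)$ over $\QQ(z)$, and they remain algebraically independent over $\mathcal M$. Thus the regular extension $\QQ(W)/\QQ(z)$ is free from $\mathcal M$. It is therefore linearly disjoint from $\mathcal M$ \cite[VIII, Theorem 4.12]{La}. Write $\xi=\sum_l\kappa_l\xi_l$, with $\xi_l\in\QQ(z)^k$ and with $\kappa_l\in\QQ(W)$ linearly independent over $\QQ(z)$. Each $\xi_l$ then satisfies (\ref{E:wedge}), and one of them is nonzero.

So we have a Nash, respectively rational, solution $\xi(z)$ on a box. Shrink the box so that $\xi$ is defined and nonzero throughout, $\dim T(x_0)=k+1$, and the vectors $v(x_0),v(x_2),\ldots,v(x_s)$ are independent. Then
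\[
\partial_\xi v(x_0)=\alpha\, v(x_0)+\sum_{i=2}^s\beta_i\,v(x_i)
\]
with analytic coefficients. The $\beta_i$ do not all vanish, because $\partial_\xi v(x_0)$ and $v(x_0)$ are independent. In particular $s\geq2$. After shrinking and renumbering, we may assume that $\beta_2$ vanishes nowhere.

Let $\Omega$ be the field of meromorphic functions of $x_2$ on its box. Let $E\subseteq\Omega$ be the subfield of algebraic, respectively rational, functions. Let $P$ be the smallest subspace of $E^{n+1}$ whose $\Omega$-span contains $v(x_2)$. By Lemma \ref{L:generic} we can fix real values of $x_0,x_3,\ldots,x_s$ so that the $E$-span $P_0$ of the corresponding vectors satisfies
\[
\dim(P+P_0)=\min(n+1,\dim P+s-1).
\]
With these values fixed, $a=\partial_\xi v(x_0)$ belongs to $E^{n+1}$. Since $\beta_2\neq0$, the vector $v(x_2)$ lies in the $\Omega$-span of $P_0$ and $a$. By minimality $P\subseteq P_0+Ea$, so $\dim(P+P_0)\leq s\leq n$. It follows that $\dim P=1$. Thus the ratios $f_i/f_0$ belong to $E$, and by analytic continuation they are algebraic, respectively rational, on $U$.
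\end{proof}

\begin{lemma}\label{L:trans}
If $\cV$ is not algebraic, then $|Q|=O(L^{d-1/3+\epsilon})$ for every $\epsilon>0$.
\end{lemma}
\begin{proof}
By (B), $Q$ is covered by $O(L^\epsilon)$ blocks contained in $\Sigma_s$. Lemma \ref{L:convex} applies to the blocks of dimension at most $d$. On a block of larger dimension, every point is critical for $\pi_0$ or for $\pi_1$. Otherwise the block would contain a thick manifold, contrary to Lemma \ref{L:thick}. The sets of critical values have dimension less than $d$ and vary in a definable family. So by (\ref{E:thin}) such a block contains $O(L^{d-1})$ points of $Q$.
\end{proof}

Suppose now that $\cV$ is algebraic. Choose a nonzero polynomial $q$ such that every $qf_i/f_0$ is integral over the polynomial ring. These functions are analytic, because rings of convergent power series are integrally closed. Hence they are Nash. We may replace $v$ by $qv/f_0$. This preserves full rank and the absence of relations, and it affects only the tuples with a point in $\{qf_0=0\}$, which we discard. So we may assume that $\Sigma_s$ is semialgebraic. In the same way, if $\cV$ is rational we may assume that the entries of $v$ are polynomials with no common factor.

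\begin{lemma}\label{L:alg}
If $\cV$ is algebraic but not rational, then $|Q|=O(L^{d-1/3})$.
\end{lemma}
\begin{proof}
We prove this bound for $|Q\cap B|$, for each fixed semialgebraic $B\subseteq\Sigma_s$, by induction on $\dim B$. Stratify $B$ into connected Nash manifolds on which $\pi_0$ and $\pi_1$ have constant rank. By (\ref{E:thin}) and Lemma \ref{L:convex}, we may assume that $B$ is thick. Let $W$ be its Zariski closure. If the rational points of $B$ are not Zariski dense in $W$, they lie in a semialgebraic subset of smaller dimension, and induction applies.

Otherwise $W$ is defined over $\QQ$. By Lemma \ref{L:thick}, some $t\in\QQ(W)\setminus\QQ(z)$ is algebraic over $\QQ(z)$. After multiplying $t$ by a polynomial, we may assume that its minimal polynomial $G(z,Y)$ is monic in $Y$ with integer coefficients. It is absolutely irreducible, since $W$ is. The points of $B$ where $t$ is undefined are handled by induction. At every other point of $Q\cap B$, the polynomial $G(z,Y)$ has a rational root.

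Write $z=a/L$. For a prime $p\nmid L$ this root is $p$-integral. So for the primes $p\nmid L$ supplied by (C), the vector $a$ is confined to $\theta p^d$ classes modulo $p$. At most $\log_2L$ primes divide $L$, and so $\gg\sqrt L/\log L$ usable primes lie below $\sqrt L$. The large sieve leaves $O(L^{d-1/2}\log L)$ values of $z$. Each comes from at most one member of $Q$.
\end{proof}

\subsection{}

It remains to treat polynomials, whose coefficients may be arbitrary real numbers. In this subsection $k\geq2$, and the entries of $v$ are polynomials with no common factor.

\begin{lemma}\label{L:coprime}
For $1\leq r\leq n$, the coordinates of $v(x_1)\wedge\cdots\wedge v(x_r)$ have no common factor.
\end{lemma}
\begin{proof}
Take the least $r$ for which they have a common irreducible factor $\Phi$ over $\CC$. Then $r\geq2$. Suppose $\Phi$ did not involve some $x_j$. Since the vectors $v(x_j)$ span $\CC^{n+1}$, the wedge of the other $r-1$ vectors would vanish on $\{\Phi=0\}$, contrary to minimality. So $\{\Phi=0\}$ projects dominantly onto any $r-1$ of the factors.

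At a general point of this hypersurface, any $r-1$ of the vectors $v(x_i)$ therefore span the same space $S$, of dimension $r-1$. Moving $x_1$ within the hypersurface, with the other points fixed, shows that $\partial_\xi v(x_1)\in S$ for all $\xi$ in a hyperplane of $\CC^k$. Hence $\dim(T(x_1)+S)\leq r$. On the other hand, $S$ is spanned by $v(x_1),\ldots,v(x_{r-1})$, and these points are general. By full rank and Lemma \ref{L:generic},
\[
\dim(T(x_1)+S)=\min(n+1,k+r-1)\geq r+1,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{L:rational}
There is $\delta>0$ such that $|Q|=O(L^{d-\delta})$.
\end{lemma}
\begin{proof}
Write $\bx=(x_1,\ldots,x_s)\in\RR^d$ and $\omega(\bx)=v(x_1)\wedge\cdots\wedge v(x_s)$. Let $F$ be a coordinate of $\omega$ of the largest degree $D$. We have $D\geq1$, since the values of $v$ do not lie in an $s$-dimensional space. By Lemma \ref{L:coprime}, some integer combination $G$ of the coordinates of $\omega$ is coprime to $F$. Choose $w\in\ZZ^d$ at which the leading form of $F$ takes a value $\lambda\neq0$. The polynomials $F(\bx+tw)$ and $G(\bx+tw)$ are coprime in $\RR(\bx)[t]$. So there is a polynomial identity
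\begin{equation}\label{E:bezout}
\rho(\bx)=A_1(\bx,t)F(\bx+tw)+A_2(\bx,t)G(\bx+tw),\qquad\rho\neq0 .
\end{equation}
Let $J$ be a nonzero $k\times k$ minor of the Jacobian matrix of $v$.

We first pass to a number field. Consider the $\QQ$-algebra generated by the coefficients of $v,A_1,A_2,\rho$, together with the inverses of $\lambda$, of a nonzero coefficient of $\rho$, and of a nonzero coefficient of $J$. Its quotient by a maximal ideal is a number field $K$, which we embed in $\CC$. A tilde will denote the image of a polynomial under the quotient map. Then $\tilde\lambda,\tilde\rho,\tilde J$ are nonzero, and (\ref{E:bezout}) persists. Since the points of $Q$ are rational, the vectors $\tilde v(x_0),\ldots,\tilde v(x_s)$ are dependent for every member of $Q$. After scaling by integers, we may assume that the coefficients of $\tilde v,\tilde A_1,\tilde A_2,\tilde\rho$ lie in the ring of integers $\mathcal O_K$. Put $e=[K:\QQ]$ and $\epsilon=1/(6+12se)$.

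For $\bx\in L^{-1}\ZZ^d$, let $\fq(\bx)$ be the ideal of $\mathcal O_K$ generated by $L^D\tilde F(\bx)$ and $L^D\tilde G(\bx)$. Call $\bx$ \emph{typical} if
\begin{enumerate}
\item[(i)] $|\tau(\tilde F(\bx))|\geq L^{-\epsilon}$ for every embedding $\tau:K\to\CC$, and
\item[(ii)] the norm of $\fq(\bx)$ is at most $L^\epsilon$.
\end{enumerate}
We claim that all but $O(L^{d-\gamma})$ points of $X_L^s$ are typical, where $\gamma=\epsilon/(eD(D+1))$.

Consider the progressions $\by+jw/L$, $0\leq j\leq L$, with $\by\in L^{-1}\ZZ^d$ in a fixed large box. There are $O(L^d)$ of them, and each point of $X_L^s$ lies on $L+1$ of them. Only $O(L^{d-1})$ have $\tilde\rho(\by)=0$. So it suffices to show that every other progression has $O(L^{1-\gamma})$ atypical terms.

On such a progression, $g(j)=L^D\tilde F(\by+jw/L)$ is a polynomial in $j$ over $\mathcal O_K$, of degree $D$ and with leading coefficient $\tilde\lambda$. If (i) fails, then $j$ is within $O(L^{1-\epsilon/D})$ of a root of a conjugate of $g$. This accounts for $O(L^{1-\gamma})$ terms.

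For (ii), equation (\ref{E:bezout}) shows that every ideal $\fq(\by+jw/L)$ divides $L^C\tilde\rho(\by)$, where $C$ is a constant. This is a nonzero algebraic integer of norm $L^{O(1)}$, independent of $j$, and so it has $L^{o(1)}$ ideal divisors. Fix a divisor $\fq$ of norm greater than $L^\epsilon$. If $g(j)\in\fq$ at integers $j_0<\cdots<j_D$, then Lagrange interpolation gives
\[
\tilde\lambda\prod_{l<l'}(j_{l'}-j_l)\in\fq .
\]
Taking norms, we get $j_D-j_0\gg L^{2\gamma}$. Thus $\fq$ occurs for $O(L^{1-2\gamma})$ values of $j$. Summing over $\fq$ proves the claim.

By sparseness, we may now restrict to members of $Q$ for which $\bx$ is typical and $\tilde J(x_0)\neq0$. For these, $\tilde\omega(\bx)\neq0$, so
\begin{equation}\label{E:coeff}
\tilde v(x_0)=\sum_{i=1}^sc_i\,\tilde v(x_i),\qquad c_i\in K .
\end{equation}
By Cramer's rule, $c_i\tilde\omega(\bx)$ is the value of $\tilde\omega$ at the tuple obtained from $\bx$ by putting $x_0$ in place of $x_i$. All conjugates of this vector are bounded, so (i) gives $|\tau(c_i)|=O(L^\epsilon)$ for every $\tau$. Moreover $L^D$ times this vector is integral, so $c_i\fq(\bx)\subseteq\mathcal O_K$. Let $\mu\leq L^\epsilon$ be the norm of $\fq(\bx)$. Then each $\mu c_i$ is an algebraic integer whose conjugates are $O(L^{2\epsilon})$. Consequently $c=(c_1,\ldots,c_s)$ takes only $O(L^{\epsilon(1+2se)})=O(L^{1/6})$ values.

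For $c\in\CC^s$, let $B_c$ be the set of circuits that satisfy (\ref{E:coeff}) and $\tilde J(x_0)\neq0$. These sets form a semialgebraic family. The fibers of $\pi_0$ on $B_c$ are discrete, because $\tilde v$ is an immersion at $x_0$. So $\dim B_c\leq d$. Lemma \ref{L:convex} bounds the remaining part of $Q$ by $O(L^{1/6}L^{d-1/3})$.
\end{proof}

\subsection{}

We now drop the assumption that there is no relation, and determine when one exists.

\begin{lemma}\label{L:classify}
Let $k\geq2$ and let $\cV$ have full rank. If $\cV$ has a relation of length $s\geq2$, then $\cV$ is affine.
\end{lemma}
\begin{proof}
We may assume that the relation $x_0=b+\sum M_ix_i$ holds on a product of open boxes $O_1\times\cdots\times O_s$. There $v(x_0)=\sum c_iv(x_i)$, with analytic coefficients $c_i$ that vanish nowhere. Differentiate with respect to $x_i$, and apply any $f\in\cV$ that vanishes at $x_1,\ldots,x_s$. This gives
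\begin{equation}\label{E:normal}
df(x_0)\,M_i=c_i\,df(x_i),\qquad 1\leq i\leq s .
\end{equation}

By Lemma \ref{L:generic}, choose $x_i\in O_i$ so that $\dim T(x_1)=k+1$ and so that $T(x_1),v(x_2),\ldots,v(x_s)$ span a space of dimension greater than $s$. Then some $f\in\cV$ vanishes at $x_1,\ldots,x_s$ and has $df(x_1)\neq0$. By (\ref{E:normal}), $df(x_i)\neq0$ for every $i$. Each $g\in\cV$ close to $f$ therefore has zeros $y_i\in O_i$, for $2\leq i\leq s$. Keep these fixed and apply (\ref{E:normal}) to $g$. At every zero $y\in O_1$ of $g$, the covector $dg(y)$ is a multiple of the fixed covector $dg(y_2)M_2^{-1}M_1$. So near $x_1$ the zero set of $g$ is locally an affine hyperplane. In particular, for $g$ near $f$ and $y$ near $x_1$,
\[
g(y)=\partial_\xi g(y)=0\quad\text{implies}\quad\partial_\xi^2g(y)=0 .
\]

Since $k\geq2$, there is $\xi_1\neq0$ with $\partial_{\xi_1}f(x_1)=0$. For $(y,\xi)$ near $(x_1,\xi_1)$, the annihilator of $v(y)$ and $\partial_\xi v(y)$ in $\cV$ varies continuously. It thus contains a relatively open set of functions $g$ close to $f$, and these span it. Hence $v\wedge\partial_\xi v\wedge\partial_\xi^2v=0$ on an open set of pairs $(y,\xi)$, and so identically.

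The rest is the local fundamental theorem of projective geometry, whose proof we recall. Work in a ball where $\dim T=k+1$. By polarization,
\[
\partial_i\partial_jv=\alpha_{ij}v+\sum_l\Gamma^l_{ij}\,\partial_lv,
\]
with $\Gamma(\xi,\xi)$ parallel to $\xi$ for every $\xi$. Thus $T$ is constant, and $n=k$. Also $\Gamma^l_{ij}=\eta_i\delta^l_j+\eta_j\delta^l_i$ for some functions $\eta_i$. The determinant $\Delta$ of $v,\partial_1v,\ldots,\partial_kv$ satisfies $\partial_i\Delta=(k+1)\eta_i\Delta$. Dividing $v$ by $|\Delta|^{1/(k+1)}$ preserves the form of these equations and makes $\Delta$ constant. We may therefore assume that $\eta_i=0$. For $l\neq i$, comparing the coefficients of $\partial_lv$ in $\partial_l\partial_i\partial_jv=\partial_i\partial_l\partial_jv$ gives $\alpha_{ij}=0$. So the rescaled $v$ is an affine map. Hence $\cV$ is affine on the ball, and by analytic continuation on $U$.
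\end{proof}

\begin{theorem}\label{T:main}
Let $f_0,\ldots,f_n$ be linearly independent and real analytic on a box neighborhood of $R=[0,1]^k$, and suppose that their span $\cV$ has full rank.
\begin{enumerate}
\item If $\cV$ has no relation, then there is $\delta>0$ such that
\[
|\cC\vert_{X_L}|=\bigl(1-O(L^{-\delta})\bigr)\binom{N}{\leq n}.
\]
If $\cV$ is not rational, any $\delta<1/3$ may be taken.
\item If $\cV$ has a relation and contains a function that is positive on $R$, then $\cC$ is not asymptotically maximum.
\item If $k\geq2$, then $\cV$ has a relation if and only if it is affine or symmetric.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose there is no relation. Then $q_s=O(L^{ks-\delta})$ for all $s\leq n$, by Lemma \ref{L:convex} when $k=1$, and by Lemmas \ref{L:trans}, \ref{L:alg} and \ref{L:rational} when $k\geq2$. Lemma \ref{L:sparse} gives $\nu_n=O(L^{kn-\delta})$. Part (1) now follows from Lemma \ref{L:count} and Sauer's lemma.

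Given a relation, let $q$ be a common denominator for $b$ and the $M_i$, and let $L$ run through the multiples of $q$. The open set $O$ contains $\gg N^s$ points of $(q/L)\ZZ^{ks}$, and for each of them $x_0\in X_L$. Adding any $n-s$ further points other than $x_0$ gives an $n$-set that is not free. So $\nu_n\gg N^n$, and (2) follows from Lemma \ref{L:count}.

Part (3) is Lemma \ref{L:classify} together with the example in Section 2.
\end{proof}

\begin{corollary}\label{C:main}
Let $k\geq2$, and suppose that $\cV$ contains the constants and separates the points of $R$. If $\cV$ is affine, then $\cC$ is a class of half-spaces and is not asymptotically maximum. In every other case $|\cC\vert_{X_L}|=(1-O(L^{-\delta}))\binom N{\leq n}$ for some $\delta>0$.
\end{corollary}
\begin{proof}
The vectors $v(x)$ at distinct points are not proportional, so $\cV$ is not symmetric. By the constant rank theorem, $v$ is an immersion somewhere. Since $1\in\cV$, this gives full rank. If $\cV$ is affine, then $1/h$ is an affine function of constant sign on $R$, and so the members of $\cC$ are half-spaces. Apply the theorem.
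\end{proof}

\begin{corollary}
Fix $k\geq2$ and $r\geq2$, and put $n=\binom{k+r}{k}-1$ and $N=(L+1)^k$. For some $\delta>0$, the number of functions $\{0,\ldots,L\}^k\to\{-1,1\}$ that are signs of polynomials of degree at most $r$ is
\[
\bigl(1-O(L^{-\delta})\bigr)\,2\binom{N-1}{\leq n}.
\]
\end{corollary}
\begin{proof}
Rescale the grid, and let $f_0,\ldots,f_n$ be the monomials. By Corollary \ref{C:main}, each sign of the coefficient of $f_0$ gives $(1-O(L^{-\delta}))\binom N{\leq n}$ functions. By convexity, a function that is obtained with both signs is also the sign of a member of $\cF$. There are only $O(N^{n-1})$ such functions.
\end{proof}

Thus Cover's count for points in general position \cite{Co} is asymptotically correct on these grids in every degree above one. For instance, the square grid has about $L^{10}/60$ quadratic threshold functions. Similarly, balls cut out about $L^{k(k+1)}/(k+1)!$ subsets of the $k$-dimensional grid, for $k\geq2$.

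The corollary on separating spaces also applies to the trigonometric classes introduced in \cite{Jo}. For fixed $r\geq1$, the regions below the graphs of trigonometric polynomials of degree at most $r$ cut out $(1-O(L^{-\delta}))\binom{N}{\leq 2r+1}$ subsets of $X_L\subset[0,1]^2$, for every $\delta<1/3$. Even a nonlinear change of coordinates removes the loss for half-planes: a Dudley class with $\cV=span\langle1,x,y+x^2\rangle$ is asymptotically maximum.

Finally, the full rank hypothesis cannot simply be omitted. On $[0,1]^2$, put $u=(x-\frac12)+\sqrt2\,(y-\frac12)$ and $\cV=span\langle1,u,u^3\rangle$. This space is neither affine nor symmetric. Yet three general points with sum $(\frac32,\frac32)$ form a circuit. The proof of part (2) of the theorem does not use full rank, so the class is not asymptotically maximum. We do not classify the classes of lower rank.

\begin{thebibliography}{99}
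\bibitem{An} M. Anthony, Logarithmic asymptotics for polynomial threshold functions, arXiv:2610.34378.
\bibitem{BV} P. Baldi and R. Vershynin, Polynomial threshold functions, hyperplane arrangements, and random tensors, arXiv:1803.10868.
\bibitem{BFH} E. Blais, R. Ferreira Pinto Jr. and N. Harms, VC dimension and distribution-free sample-based testing, arXiv:2012.03923.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{Co} T. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, \emph{IEEE Trans. Electron. Comput.} 14 (1965).
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.} 84 (1996).
\bibitem{Ek} T. Ekedahl, An infinite version of the Chinese remainder theorem, \emph{Comment. Math. Univ. St. Paul.} 40 (1991).
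\bibitem{Fl} S. Floyd, \emph{On space-bounded learning and the Vapnik--Chervonenkis dimension}, Ph.D. thesis, University of California, Berkeley, 1989.
\bibitem{GGK} A. Ghosal, R. Goenka and P. Keevash, On subsets of lattice cubes avoiding affine and spherical degeneracies, preprint, 2025.
\bibitem{Ja} V. Jarn\'{\i}k, \"Uber die Gitterpunkte auf konvexen Kurven, \emph{Math. Z.} 24 (1926).
\bibitem{Jo} H. R. Johnson, Some new maximum VC classes, arXiv:1309.2626.
\bibitem{KLB} J. Koplowitz, M. Lindenbaum and A. Bruckstein, The number of digital straight lines on an $N\times N$ grid, \emph{IEEE Trans. Inform. Theory} 36 (1990).
\bibitem{La} S. Lang, \emph{Algebra}, third edition, Springer, 2002.
\bibitem{Pi} J. Pila, O-minimality and the Andr\'e--Oort conjecture for $\CC^n$, \emph{Ann. of Math.} 173 (2011).
\bibitem{PW} J. Pila and A. J. Wilkie, The rational points of a definable set, \emph{Duke Math. J.} 133 (2006).
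\bibitem{PZ} J. Pila and U. Zannier, Rational points in periodic analytic sets and the Manin--Mumford conjecture, \emph{Rend. Lincei Mat. Appl.} 19 (2008).
\bibitem{Po} B. Poonen, Squarefree values of multivariable polynomials, \emph{Duke Math. J.} 118 (2003).
\bibitem{Sa} N. Sauer, On the density of families of sets, \emph{J. Combin. Theory Ser. A} 13 (1972).
\bibitem{Se} J.-P. Serre, \emph{Lectures on the Mordell--Weil Theorem}, Vieweg, 1989.
\bibitem{St} R. P. Stanley, An introduction to hyperplane arrangements, in \emph{Geometric Combinatorics}, American Mathematical Society, 2007.
\bibitem{WD} R. S. Wenocur and R. M. Dudley, Some special Vapnik--Chervonenkis classes, \emph{Discrete Math.} 33 (1981).
\bibitem{ZZ} E. Zamaraeva and J. \v{Z}uni\'c, Asymptotics of the number of 2-threshold functions, arXiv:2007.03984.
\end{thebibliography}

\end{document}
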